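# WILD: Minimax Discriminant Analysis for Multiple Class Monotone Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sharp asymptotic minimax error for classifying several normal populations from monotone missing training data. The common covariance matrix is unknown and unrestricted, and the dimension may be proportional to the sample size. The number of dropout times may grow, and dropout may depend arbitrarily on everything observed earlier. The minimax error is the Bayes error of an explicit low-dimensional normal problem. Dropout enters this problem only through the number of remaining records at each step and one small observable matrix. We give a closed-form rule, WILD, that attains the error without iteration, tuning, or a model for dropout. The usual rule based on maximum likelihood estimators (MLEs) does not attain it. With a single incomplete variable, that rule can be almost as bad as guessing while deleting the incomplete records gives almost perfect classification.

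## 1 Introduction

Consider a study that measures a panel of biomarkers at each of several visits in order to learn a diagnostic rule. Patients who leave do not return, so the data have a monotone pattern. By the last visit, the number of variables may be comparable to the number of patients left. Moreover, leaving often depends on earlier measurements, so the remaining patients are neither representative nor normally distributed.

Nguyen et al. [1] derived closed-form MLEs, called EPEM, for monotone data from several normal classes with a common covariance matrix. They substituted these into linear discriminant analysis and found that the resulting rule usually beat five imputation methods. This raises two questions. What is the smallest error that any method can achieve on such data? Can a direct, non-iterative method achieve it?

We answer both questions. Our contributions are the following:

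1. We construct a closed-form rule and find its limiting error under every sequential missing-at-random mechanism that retains enough records (Theorem 3.1).
2. We prove a matching minimax lower bound over all rules, including those based on imputation (Theorem 3.2).
3. For independent subjects, we express the error through population quantities (Theorem 4.1).
4. We show that the MLE plug-in rule can be far worse than deleting data (Theorem 4.2).

Section 2 reviews earlier work. Section 3 presents the algorithm and the main theorems, Section 4 applies them, and Section 5 evaluates the formulas. The proofs are in the appendices.

## 2 Related Works

Earlier results fall into three groups. The first concerns particular rules for monotone samples. Anderson [2] introduced the likelihood factorization on which EPEM rests. Shutoh et al. [3] and Kurihara et al. [4] approximated error probabilities of two-class plug-in rules. Chung and Han [5] proposed combining two discriminant functions when one block is missing.

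The second group concerns complete data. Deev and Raudys found the limiting error of Fisher's rule when the dimension is proportional to the sample size (see [6]). Our formula reduces to theirs for two balanced classes and one block. Mourtada [7] gave an exact minimax theory for least squares prediction.

The third group gives rates for classification with missing values. Cai and Zhang [8] obtained minimax rates for sparse discriminant analysis with a well-conditioned covariance matrix and data missing completely at random. Reyero Lobo et al. [9] gave upper bounds with known covariance, and Sell et al. [10] treated a nonparametric model. To our knowledge, the sharp minimax error for monotone data has not been determined, even when dropout is independent of the measurements.

We borrow several tools. Giri, Kiefer and Stein [11] combined the triangular group with a least favorable allocation of the signal to study Hotelling's test. Gaussian least favorable priors go back to Pinsker [12], and matrix shrinkage weights to Efron and Morris [13]. Lemma 1 combines spectral concentration [14] with the stability of Gaussian matrices under deletion of rows [15].

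## 3 Methodology

### 3.1 Data Partition and Dropout

There are $G\ge2$ classes $N_p(\mu^{(g)},\Sigma)$, and $\theta=(\mu^{(1)},\dots,\mu^{(G)},\Sigma)$ is unknown. A new observation $x$ comes from class $g$ with known probability $\pi_g>0$. Both $G$ and the $\pi_g$ are fixed. For a rule $\phi$, let $\operatorname{err}(\phi)$ be its probability of misclassifying $x$, given the training data.

The variables form $k$ blocks of sizes $p_1,\dots,p_k$. Put $q_i=p_1+\dots+p_i$ and $q_0=0$. There are $N$ labeled records, independent given their labels. Block $i$ is observed on the set of records $\mathcal I_i$, where
$$\{1,\dots,N\}=\mathcal I_1\supseteq\mathcal I_2\supseteq\dots\supseteq\mathcal I_k .$$

The set $\mathcal I_i$ is drawn from an **arbitrary** Markov kernel, given the labels, the earlier sets, and the values observed in blocks $1,\dots,i-1$. This is the sequential form of Rubin's missing-at-random condition [16], and it allows dependence between records. The *mechanism* $\mathcal M$ consists of these kernels and the law of the labels.

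Let $n_i=|\mathcal I_i|$, with $n_i^{(g)}$ records in class $g$. We let $N\to\infty$ and allow the blocks, $\theta$ and $\mathcal M$ to vary with $N$. For a fixed $\kappa>0$ we assume:

- **(A1)** $k/N\to0$, and almost surely $n_k-p\ge\kappa N$ and $n_k^{(g)}\ge\kappa N$ for all $g$.
- **(A2)** The squared Mahalanobis distances between distinct classes lie in $[\kappa,1/\kappa]$.

It suffices that the inequalities in (A1) hold with probability tending to one. In that case we alter the mechanism at the first violation, which changes all probabilities by $o(1)$.

Put $d=G-1$. Code class $g\le d$ by the $g$th unit vector $z_g\in\mathbb R^d$, and class $G$ by $z_G=0$. Let $M$ be the $p\times d$ matrix with columns $\mu^{(g)}-\mu^{(G)}$. Let $M_i$ and $\Sigma_i$ be the restrictions of $M$ and $\Sigma$ to the first $q_i$ variables, and define
$$K_i=M_i'\Sigma_i^{-1}M_i,\qquad K_0=0,\qquad H_i=K_i-K_{i-1}\succeq0 .$$
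Thus $H_i$ measures the separation added by block $i$.

For a $d\times d$ matrix $J\succeq0$, define
$$R(J)=1-\mathbb E\max_g\ \pi_g\exp\big(z_g'\xi-\tfrac12z_g'Jz_g\big),\qquad \xi\sim N_d(0,J).$$
This continuous function is the Bayes error for the populations $N_d(Jz_g,J)$. If $\theta$ were known, the best error would be $R(K_k)$. For two equally likely classes, $R(J)=\Phi(-\sqrt J/2)$.

### 3.2 The WILD Algorithm

From the first $q_i$ variables of the records in $\mathcal I_i$, compute:

- the matrix $\hat M_i$ of differences between the class sample means and that of class $G$;
- the within-class sum of squares and cross products matrix $W_i$;
- the overall mean $\bar x_i$ and the mean code $\bar z_i$.

A superscript "$-$" restricts these statistics to the first $q_{i-1}$ variables, still on the records $\mathcal I_i$. Empty terms are zero. Define
$$\Omega_i=\operatorname{diag}\big(1/n_i^{(g)}\big)_{g\le d}+\frac{\mathbf 1\mathbf 1'}{n_i^{(G)}},\qquad 
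\Xi_i=\Omega_i+(\hat M_i^-)'(W_i^-)^{-1}\hat M_i^-,\qquad \tau_i=1-\frac{q_i}{n_i}.$$
The matrix $\Xi_i$ is the variance factor of the adjusted class differences in an analysis of covariance. The central quantity of this paper is
$$\boxed{\,J=\sum_{i=1}^k\Big(1-\frac{q_i}{n_i}\Big)\,H_i\,(H_i+p_i\Xi_i)^{-1}H_i\,}\tag{1}$$
Equivalently, $J=\sum_iH_iV_i^{-1}H_i$ with $V_i=(H_i+p_i\Xi_i)/\tau_i$.

We call our rule WILD (*Weighted Increments of Linear Discriminants*). Vectors and matrices are padded with zero rows when needed, and $(\cdot)_+$ replaces the negative eigenvalues of a symmetric matrix by zero.

**Algorithm 3.1 (WILD).**

1. Input: the training data and a new observation $x$.
2. For $1\le i\le k$, put $\nu_i=n_i-G$ and compute
$$B_i=(\nu_i-q_i-1)W_i^{-1}\hat M_i-(\nu_i-q_{i-1}-1)(W_i^-)^{-1}\hat M_i^-,$$
$$\hat H_i=(\hat M_i'B_i-p_i\Omega_i)_+,\qquad A_i=\tau_i(\hat H_i+p_i\Xi_i)^{-1}\hat H_i .$$
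3. Compute
$$T(x)=\sum_iA_i'\big\{B_i'(x-\bar x_i)+\hat H_i\bar z_i\big\},\qquad \hat J=\sum_i\hat H_iA_i .$$
4. Output: a class maximizing $z_g'T(x)-\frac12z_g'\hat Jz_g+\ln\pi_g$.

The algorithm uses the same sample means and scatter matrices as EPEM.

**Theorem 3.1.** *Uniformly over all parameters and mechanisms satisfying (A1) and (A2),*
$$\operatorname{err}(\mathrm{WILD})-R(J)\xrightarrow{p}0\qquad\text{and}\qquad \hat J-J\xrightarrow{p}0 .$$

The proof is in Appendix A. In particular, $R(\hat J)$ consistently estimates the error in the original population, although the complete records may form a heavily biased sample.

### 3.3 The Minimax Error

A *profile* is a deterministic array $(H_i,\bar n_i,\bar\Xi_i)_{i\le k}$ with $H_i\succeq0$ and $\bar\Xi_i\succ0$. Let $\bar J$ be the value of (1) at the profile. Let $\mathcal P_\varepsilon$ be the set of pairs $(\theta,\mathcal M)$ that satisfy (A1) and
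$$\sum_i\|H_i(\theta)-H_i\|\le\varepsilon,\qquad 
\Pr\Big\{\max_i\Big(\frac{|n_i-\bar n_i|}{N}+N\|\Xi_i-\bar\Xi_i\|\Big)>\varepsilon\Big\}\le\varepsilon .$$

A sequence of profiles is *attainable* if, for some $\delta_N\to0$, the set $\mathcal P_{\delta_N}$ contains a pair satisfying (A2). Theorem 4.1 below shows that every model with i.i.d. subjects and enough complete records has an attainable profile.

**Theorem 3.2.** *For every attainable sequence of profiles, and every $\varepsilon_N$ tending to zero sufficiently slowly,*
$$\inf_\phi\ \sup_{(\theta,\mathcal M)\in\mathcal P_{\varepsilon_N}}\mathbb E\operatorname{err}(\phi)=R(\bar J)+o(1).$$
*The infimum is over all randomized rules, which may depend on the profile. WILD attains this value without knowing the profile.*

*If the profile is attained by a mechanism that does not depend on the measured values, the same conclusion holds with that mechanism fixed and known.*

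The proof is in Appendix B. It constructs both a least favorable distribution of the signal within each block and a least favorable dropout mechanism.

## 4 Applications in Linear Discriminant Analysis

### 4.1 Independent Subjects

Suppose the triples (label, measurements, dropout time) are i.i.d. In the population of subjects who reach block $i$, let $\tilde C_i$ be the covariance matrix of the class code. In the same population, let $\tilde M_i$ and $\tilde\Sigma_i$ be the class mean differences and the pooled within-class covariance matrix of the first $q_{i-1}$ variables.

**Theorem 4.1.** *Assume (A2) and $k/N\to0$. Suppose that $\Pr(\text{class }g,\text{ complete})\ge2\kappa$ for all $g$, and that $N\Pr(\text{complete})\ge p+2\kappa N$. Then the model attains the profile given by $H_i=H_i(\theta)$ and*
$$\bar n_i=\mathbb En_i,\qquad \bar\Xi_i=\frac{\tilde C_i^{-1}+\tilde M_i'\tilde\Sigma_i^{-1}\tilde M_i}{\bar n_i-q_{i-1}} .$$

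The proof is in Appendix C. No smoothness or low-dimensional structure of the dropout probabilities is required.

For two equally likely classes, the minimax error is therefore $\Phi(-\sqrt{\bar J}/2)+o(1)$, where
$$\bar J=\sum_{i=1}^k\frac{(1-q_i/\bar n_i)\,H_i^2}{H_i+\dfrac{p_i}{\bar n_i-q_{i-1}}\Big(\dfrac1{\tilde\pi_i(1-\tilde\pi_i)}+\tilde\Delta_i^2\Big)} .$$
Here $\tilde\pi_i$ is the share of class 1 among the subjects reaching block $i$. The quantity $\tilde\Delta_i^2$ is the squared Mahalanobis distance between the classes among these subjects, on the earlier variables.

For given class counts, dropout that leaves the classes well separated on the earlier variables makes the next block less useful. Dropout that leaves them matched makes it more useful.

### 4.2 The Maximum Likelihood Plug-in Rule

**Theorem 4.2.** *For every $\eta>0$ there is a sequence of models satisfying (A1) and (A2), for some $\kappa>0$, with the following properties. There are two equally likely, balanced classes. One variable is missing, completely at random, in half of the records. For large $N$:*

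1. *linear discriminant analysis with the EPEM estimators has expected error at least $\frac12-\eta$;*
2. *WILD, Fisher's rule on the complete records, and Fisher's rule on the complete variables each have expected error at most $\eta$.*

The proof is in Appendix D. In this example, maximum likelihood gives the last increment $B_2$ the weight $1/\tau_2$, whereas WILD gives it the weight $\tau_2$.

## 5 Numerical Comparison

The table gives limiting errors in the design of Theorem 4.2. The entries are evaluations of the formulas in Appendix D, not simulations. The EPEM column is a lower bound that holds for every choice of threshold.

| $p/n_2$ | $(H_1,H_2)$ | WILD | EPEM | Complete records | Complete variables |
|---|---|---|---|---|---|
| 0.50 | (4, 4) | 0.147 | 0.157 | 0.186 | 0.219 |
| 0.90 | (16, 4) | 0.075 | 0.295 | 0.258 | 0.080 |
| 0.99 | (64, 1) | 0.003 | 0.455 | 0.348 | 0.003 |

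## 6 Conclusion

Formula (1) gives the minimax error of multiple class discriminant analysis under missing-at-random dropout, and a closed-form rule attains it. The results are asymptotic, assume normal classes, and require the number of complete records to exceed the dimension by a fixed fraction of $N$.

When dropout depends on the measured values, our least favorable mechanism may couple the records. We do not claim the same lower bound for smaller classes of such mechanisms, in which the dropout times may themselves carry information about the discriminant directions.

## Appendix A. Proof of Theorem 3.1

In all appendices, $\|\cdot\|$ is the operator norm, $N$ is large, and $c,C$ are positive constants depending only on $\kappa$ and $G$.

**(a) Canonical coordinates.** An invertible map $x\mapsto Lx+b$ with $L$ lower triangular acts on monotone data. It preserves $H_i$, $\Xi_i$, $T$, $\hat J$ and the class of mechanisms. We may therefore take $\Sigma=I$ and $\mu^{(G)}=0$. Then $\|M\|\le C$ and $H_i=M_{[i]}'M_{[i]}$, where $M_{[i]}$ consists of the rows of $M$ in block $i$.

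**(b) Controlling all subsamples at once.** The first lemma concerns the data before any values are deleted.

**Lemma 1.** *With probability tending to one, the following holds for every $j\le p$ and every set $\mathcal I$ that has at least $p+\kappa N$ records and at least $\kappa N$ records in each class. The class means over $\mathcal I$ have norm at most $C$, and the within-class scatter matrix $W$ of the first $j$ variables over $\mathcal I$ satisfies*
$$\|W^{-1}\|\le \frac CN,\qquad \Big|\operatorname{tr}W^{-1}-\frac j{|\mathcal I|-j}\Big|\le \frac C{\sqrt N}.$$

*Proof.* Condition on the labels. The $N\times p$ noise matrix has norm at most $3\sqrt N$ with probability tending to one. This bounds all the class means.

There are at most $N2^N$ pairs $(\mathcal I,j)$. For a fixed pair, $W$ is Wishart with $\nu=|\mathcal I|-G$ degrees of freedom. We use the bound [17, Proposition A.3]
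$$\Pr\{\lambda_{\min}(W)\le s^2\}\le\Big(\frac{e\sqrt\nu\,s}{\nu-j+1}\Big)^{\nu-j+1},\qquad \nu\ge j\ge2 .$$
For $j=1$, adjoin an independent column. For small $\epsilon$ this gives
$$\Pr\{\lambda_{\min}(W)\le\epsilon N\}\le(C\epsilon)^{\kappa N/3}.$$
A small enough constant $\epsilon$ makes the union bound tend to zero.

Next, write $W=X'X$ with $X$ a standard normal $\nu\times j$ matrix with singular values $s_l$. Put $\psi(X)=\sum_l1/\max(s_l^2,\epsilon N)$. Each summand is a $CN^{-3/2}$-Lipschitz function of $s_l$. By Mirsky's inequality, $\psi$ is $C/N$-Lipschitz in the Frobenius norm. Gaussian concentration gives
$$\Pr\{|\psi-\operatorname{median}\psi|>t\}\le2e^{-cN^2t^2}.$$
Taking $t=C/\sqrt N$ again makes the union bound tend to zero.

Finally, $\psi=\operatorname{tr}W^{-1}$ when $\lambda_{\min}(W)\ge\epsilon N$. Each diagonal entry of $W^{-1}$ has law $1/\chi^2_{\nu-j+1}$, so $\operatorname{tr}W^{-1}$ is within $O(N^{-1/2})$ of $j/(|\mathcal I|-j)$ in $L^1$. The median of $\psi$ is therefore also within $O(N^{-1/2})$ of this value. ∎

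**(c) Analysis of one increment.** Let $\mathcal F_i$ be generated by the labels, the sets $\mathcal I_1,\dots,\mathcal I_i$, and the values observed before block $i$. Let $\mathcal E_i\in\mathcal F_i$ be the event that the bounds of Lemma 1 hold for the first $q_{i-1}$ variables over $\mathcal I_i$. Then $\Pr(\bigcap_i\mathcal E_i)\to1$, and $I\preceq N\Xi_i\preceq CI$ on $\mathcal E_i$.

Put
$$v_i=\|H_i\|+p_i/N,\qquad s_i=\sqrt{v_i/N}.$$
Write $O_*(s)$ for a quantity whose conditional $L^r$ norm given $\mathcal F_i$ is at most $C_rs$ on $\mathcal E_i$, for each fixed $r$.

**Lemma 2.** *Let $u$ be an $\mathcal F_i$-measurable vector supported on the first $q_{i-1}$ coordinates. Then $B_i'u=O_*(s_i|u|)$. Moreover, each of the following is $O_*(s_i)$:*
$$B_i'M-H_i,\qquad B_i'\bar x_i-H_i\bar z_i,\qquad B_i'B_i-V_i,\qquad \hat H_i-H_i .$$

*Proof.* Drop the index $i$, and write $m=p_i$, $q=q_{i-1}$ and $L=(W^-)^{-1/2}\hat M^-$. Thus $\Xi=\Omega+L'L$.

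Given $\mathcal F_i$, the noise in block $i$ is a standard normal $n\times m$ matrix. This is where the missing-at-random assumption is used. Project this matrix onto four orthogonal subspaces of $\mathbb R^n$: the constants, the class contrasts, the span of the within-class centered earlier columns, and the remainder. We obtain four independent objects:

- the noise in the overall mean of the block;
- the block's sample mean differences $M_{[i]}+\Gamma_0\Omega^{1/2}$;
- its regression coefficients on the earlier variables, $P=\Gamma(W^-)^{-1/2}$;
- its residual scatter matrix $S\sim\mathrm{Wishart}_m(\nu-q,I)$.

Here $\Gamma_0$ and $\Gamma$ are standard normal matrices. Put
$$f=\nu-q-m-1,\qquad \Theta=fS^{-1},\qquad Y=M_{[i]}+\Gamma_0\Omega^{1/2}-\Gamma L .$$
Block inversion of $W$ gives
$$B=\begin{pmatrix}-(W^-)^{-1/2}(\Gamma'\Theta Y+mL)\\ \Theta Y\end{pmatrix},\qquad \hat M'B=Y'\Theta Y-mL'L. \tag{2}$$

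For a fixed unit vector $e$, the partitioned Wishart formulas show that $e'\Theta e$ has law $f/\chi^2_{f+2}$. They also show that $e'\Theta^2e/(e'\Theta e)^2$ has law $1+\chi^2_{m-1}/\chi^2_{f+3}$. Since $f\ge cN$, polarization gives, for fixed unit vectors $a,b$,
$$a'\Theta b=a'b+O_*(N^{-1/2}),\qquad a'\Theta^2b=\frac{n-q}{n-q-m}\,a'b+O_*(N^{-1/2}). \tag{3}$$

The rows of $Y-M_{[i]}$ are i.i.d. $N(0,\Xi)$. Hence
$$Y=O_*(\sqrt v),\qquad Y'M_{[i]}=H+O_*(s),\qquad Y'Y=H+m\Xi+O_*(s).$$
Because $\Theta$ is independent of $Y$ and $v/\sqrt N\le Cs$, (3) yields
$$Y'\Theta M_{[i]}=H+O_*(s),\qquad Y'\Theta Y=H+m\Xi+O_*(s), \tag{4}$$
$$Y'\Theta^2Y=\frac{n-q}{n-q-m}(H+m\Xi)+O_*(s). \tag{5}$$
Equations (2) and (4) prove the claim for $\hat H$, since $(\cdot)_+$ is a contraction in the Frobenius norm.

Let $\Pi$ project onto the column space of $L$, which has dimension at most $d$. Split $\Gamma'\Theta Y+mL$ into
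$$E_1=\Pi\Gamma'\Theta Y+mL,\qquad E_2=(I-\Pi)\Gamma'\Theta Y .$$
For a unit vector $e$ in the range of $\Pi$, the quantity $(\Gamma e)'Y$ is a sum over $m$ independent rows. It has mean $-me'L$ and fluctuation $O_*(\sqrt v)$. By (3), inserting $\Theta$ changes it by $O_*(\sqrt{mv/N})$. Thus $E_1=O_*(\sqrt v)$, and its contribution to $B$ is $O_*(s)$.

The matrix $\Gamma(I-\Pi)$ is independent of $(Y,\Theta)$, so $E_2$ is centered normal given $(Y,\Theta)$. It follows that $u'(W^-)^{-1/2}E_2=O_*(s|u|)$, which proves the claim for $B'u$. Applying that claim to the earlier rows of $M$, together with (4), gives the claim for $B'M$.

The vector $\bar x$ has three parts: the bounded $\mathcal F_i$-measurable vector $\bar x^-$, the vector $M_{[i]}\bar z$, and independent noise in block $i$ with covariance $I/n$. Their contributions to $B'\bar x$ are $O_*(s)$, $H\bar z+O_*(s)$ and $O_*(s)$, respectively.

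Finally, the matrix $(I-\Pi)(W^-)^{-1}(I-\Pi)$ has trace $q/(n-q)+O(N^{-1/2})$ and Frobenius norm $O(N^{-1/2})$. Therefore
$$E_2'(W^-)^{-1}E_2=\frac q{n-q}\,Y'\Theta^2Y+O_*(s).$$
With (2) and (5), this gives $B'B=\frac n{n-q}Y'\Theta^2Y+O_*(s)=V+O_*(s)$. ∎

**(d) Summing the increments.** We have $\sum_iv_i\le C$, so $\sum_is_i\le C\sqrt{k/N}\to0$. Errors of order $O_*(s_i)$ therefore sum to $o_p(1)$.

For $H\succeq0$ and $E\succ0$, conjugation by $E^{1/2}$ shows that
$$\|(H+E)^{-1}H\|\le(\|E\|\|E^{-1}\|)^{1/2}.$$
Hence $A_i$ and $V_i^{-1}H_i$ are bounded on $\mathcal E_i$. Also, for $V\succ0$ and every $A$,
$$HV^{-1}H\succeq A'H+HA-A'VA,\qquad\text{with equality at }A=V^{-1}H. \tag{6}$$
Applying (6) in both directions shows that $HV^{-1}H$ is Lipschitz in $(H,V)$ on any set where $V^{-1}H$ is bounded. Lemma 2 now gives
$$\hat J-J=o_p(1),\qquad \sum_iA_i'B_i'B_iA_i=\hat J+o_p(1).$$

Let $\beta_i=\sum_{l\le i}B_lA_l$ and $b=\max_i\|\beta_i\|$. The matrix $\beta_{i-1}$ is $\mathcal F_i$-measurable and supported on the first $q_{i-1}$ rows. Apply Lemma 2 to its normalized columns. The cross terms then satisfy
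$$\sum_i\|\beta_{i-1}'B_iA_i\|\le b\cdot o_p(1).$$
Expanding $\beta_i'\beta_i$ gives $b^2\le O_p(1)+b\cdot o_p(1)$. Thus $b=O_p(1)$ and $\beta_k'\beta_k=J+o_p(1)$.

Given the training data and class $g$, the vector $T(x)$ is normal with covariance $\beta_k'\beta_k=J+o_p(1)$. Its mean is
$$\sum_iA_i'\{B_i'Mz_g-B_i'\bar x_i+\hat H_i\bar z_i\}=Jz_g+o_p(1).$$

It remains to exclude ties in the limit. By (6) with $A=tI$, we have $J\succeq2tK_k-t^2\sum_iV_i$. Taking $t$ to be a small constant and using (A2) gives, on $\bigcap_i\mathcal E_i$,
$$(z_g-z_h)'J(z_g-z_h)\ge c\qquad(g\ne h).$$
Also $J\preceq K_k$. Thus $J$ lies in a compact set on which ties between the scores have probability zero under each $N_d(Jz_g,J)$.

The conditional error is a function of the means of $T$, its covariance, and $\hat J$. For each $J$ in this compact set, that function is continuous at $((Jz_g)_g,J,J)$, where it equals $R(J)$. This proves the theorem. ∎

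## Appendix B. Proof of Theorem 3.2

Attainability and Lemma 1 imply $\bar n_i-q_i\ge cN$ and $cI\preceq N\bar\Xi_i\preceq CI$. Members of $\mathcal P_{\varepsilon_N}$ satisfy (A2) with $\kappa/2$. By (6), they also satisfy $J-\bar J=o_p(1)$ uniformly. Theorem 3.1 therefore gives the upper bound.

For the lower bound, take a pair $(\theta^0,\mathcal M^0)$ attaining the profile. Put it in canonical coordinates, with mean matrix $M^0$. By (6), we may assume $H_i=H_i(\theta^0)$. Passing to a subsequence, assume $\bar J\to J_\infty$.

**(a) The least favorable prior.** Keep $\Sigma=I$ and $\mu^{(G)}=0$. We put independent priors on the rows $m_1,\dots,m_p\in\mathbb R^d$ of $M$.

Set $\ell=\sqrt{N/k}$, so that $\ell\to\infty$ and $k\ell/N\to0$. Call block $i$ *small* if $p_i<\ell$, and *large* otherwise. In a small block, fix $m_j$ at the corresponding row of $M^0$.

For a large block, write
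$$n=\bar n_i,\qquad q=q_{i-1},\qquad H=H_i,\qquad D=(n-q)\bar\Xi_i,\qquad a(j)=\frac n{n-j}.$$
For $q\le j\le q_i$ define
$$\lambda_j=\frac{a(j)-a(q)}{a(q_i)-a(q)},\qquad H(j)=\lambda_jH\{D+(1-\lambda_j)H\}^{-1}D,$$
$$V(j)=a(j)\{D+H(j)\}-a(q)D .$$
Then $H(q)=0$ and $H(q_i)=H$, and $V:=V(q_i)$ is the value of $V_i$ at the profile.

These definitions respect congruence, so we may examine them with $D=I$ and $H$ diagonal. For a diagonal entry $h$ of $H$, the corresponding entries of $H(j)$ and $V(j)$ are those of $H$ and $V$ multiplied by the same factor $\lambda_j/\{1+(1-\lambda_j)h\}$. This factor increases with $j$, in steps of at most $C/p_i$. Therefore
$$H(j)=HV^{-1}V(j),\qquad 0\preceq\Lambda_j:=H(j)-H(j-1)\preceq CH/p_i .$$

In a large block, take $m_j\sim N(0,\Lambda_j)$. Put
$$\bar\Xi(j)=\frac{D+H(j-1)}{n-j+1}.$$
Subtraction gives $V(j)-V(j-1)=a(j)\{\Lambda_j+\bar\Xi(j)\}$. Since $\Lambda_j=HV^{-1}\{V(j)-V(j-1)\}$, we obtain the exact identity
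$$\sum_{j=q+1}^{q_i}\frac{\Lambda_j\{\Lambda_j+\bar\Xi(j)\}^{-1}\Lambda_j}{a(j)}=HV^{-1}\sum_{j=q+1}^{q_i}\Lambda_j=HV^{-1}H. \tag{7}$$

By independence of the rows,
$$\mathbb E\sum_i\|M_{[i]}'M_{[i]}-H_i\|\le C\sum_{i\text{ large}}\frac{\|H_i\|}{\sqrt{p_i}}\le\frac C{\sqrt\ell}\to0. \tag{8}$$

**(b) Reduced data.** Let $\mathcal G$ be the group of maps $x\mapsto Lx+b$ with $L$ lower triangular and having unit diagonal.

Consider a variable $j$ in block $i$. On the records $\mathcal I_i$, let $X_j$ be its data column, let $Z$ be the matrix of codes, and let $F_j=(\mathbf 1,X_1,\dots,X_{j-1})$. For the new observation, let $f_j=(1,x_1,\dots,x_{j-1})'$. Define
$$Q_j=I-F_j(F_j'F_j)^{-1}F_j',\qquad w_j=F_j(F_j'F_j)^{-1}f_j,$$
$$X_j^*=Q_jX_j,\qquad x_j^*=x_j-w_j'X_j .$$

The *reduced data* consist of the labels, the sets $\mathcal I_i$, and all $(X_j^*,x_j^*)$. They are $\mathcal G$-invariant. They are also the image of the data under a data-dependent element of $\mathcal G$. Hence every invariant rule is a function of them. Likewise, $Q_j$ is determined by $\mathcal I_i$ and the earlier reduced training columns, and $w_j$ is determined by these and the earlier $x_l^*$.

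Suppose $x$ comes from class $g$. Condition on $m_j$ and on everything preceding column $j$. Since $Q_jw_j=0$, the following are independent:
$$X_j^*\sim N(Q_jZm_j,Q_j),\qquad x_j^*\sim N(b_{jg}'m_j,\,1+|w_j|^2),\qquad b_{jg}:=z_g-Z'w_j. \tag{9}$$
These laws depend on the past only through the reduced past.

Put $\Xi(j)=(Z'Q_jZ)^{-1}$. The Woodbury identity gives
$$\Xi(j)=\Omega_i+U'W^{-1}U, \tag{10}$$
where $U$ and $W$ are the mean differences and within-class scatter matrix of the first $j-1$ variables over $\mathcal I_i$. In particular, $\Xi_i=\Xi(q_{i-1}+1)$ is a function of the reduced training data.

**(c) The least favorable mechanism.** We construct an invariant mechanism with the prescribed profile.

Draw $M$ from the prior. By polar decomposition and the inequality $\|A^{1/2}-B^{1/2}\|^2\le\|A-B\|$ for $A,B\succeq0$, there is a block diagonal orthogonal matrix $O$ with
$$\|OM-M^0\|_F^2\le d\sum_i\|M_{[i]}'M_{[i]}-H_i\|=o_p(1).$$
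Choose its $i$th block as a measurable function of $M_{[i]}$, equal to the identity for small blocks.

Draw the labels as in $\mathcal M^0$. For each record $Mz+e$, where $e$ is standard normal, form the auxiliary record $M^0z+Oe$. Obtain the sets $\mathcal I_i$ by running $\mathcal M^0$ on the auxiliary records. Call the resulting joint law $P^\dagger$.

The auxiliary data have exactly the law given by $(\theta^0,\mathcal M^0)$. After rotation by $O$, the actual data have the same within-class scatter matrices, and their mean differences differ by rows of $OM-M^0$. Lemma 1 therefore shows that, under $P^\dagger$, the actual data satisfy
$$\max_i\big(|n_i-\bar n_i|/N+N\|\Xi_i-\bar\Xi_i\|\big)=o_p(1). \tag{11}$$

Now define $\mathcal M^*$. It uses the same law of the labels. It draws $\mathcal I_i$ from its conditional law under $P^\dagger$, given the labels, the earlier sets, and $X_1^*,\dots,X^*_{q_{i-1}}$. This mechanism is missing at random, satisfies (A1), is $\mathcal G$-invariant, and does not depend on $M$. If $\mathcal M^0$ does not use the measured values, then $\mathcal M^*=\mathcal M^0$.

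Under $P^\dagger$, the set $\mathcal I_i$ depends only on earlier blocks of $M$ and of the noise, so (9) holds there too. Compare $P^\dagger$ with the model that draws $M$ from the prior and uses $\mathcal M^*$. In the two models, each reduced training column and each set has the same conditional law given the reduced training past. The reduced training data therefore have the same joint law. Hence (11) also holds under the prior and $\mathcal M^*$.

By (8), (11) and Markov's inequality, the set
$$\mathcal T_N=\{\theta:(\theta,\mathcal M^*)\in\mathcal P_{\varepsilon_N}\}$$
has prior probability tending to one whenever $\varepsilon_N\to0$ sufficiently slowly.

**(d) Restriction to invariant rules.** We use the Hunt–Stein theorem [18] in the following form. Suppose a dominated decision problem with finitely many actions is invariant under a solvable Lie group. Then, for every randomized rule, there is an invariant randomized rule whose maximum risk is no larger.

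The group $\mathcal G$ is solvable. It preserves both $\mathcal T_N$ and the experiment with mechanism $\mathcal M^*$. The minimax error is therefore at least the Bayes error based on the reduced data, minus $o(1)$. It remains to show that this Bayes error tends to $R(J_\infty)$.

**(e) The likelihood ratios.** Let $P_g$ be the law of the reduced data under the prior and $\mathcal M^*$ when $x$ comes from class $g$.

The row $m_j$ is independent of the reduced past. By (9), its posterior given that past and $X_j^*$ is a normal law $N(\bar m_j,C_j)$ that does not involve $g$, with $C_j\preceq\Xi(j)$. In a small block, $\bar m_j=m_j$. In a large block, given the reduced past,
$$\bar m_j\sim N\big(0,\ \Lambda_j\{\Lambda_j+\Xi(j)\}^{-1}\Lambda_j\big). \tag{12}$$

The only conditional laws that involve $g$ are those of the $x_j^*$. Given the reduced past and $X_j^*$,
$$x_j^*\sim N(b_{jg}'\bar m_j,\ \sigma_{jg}^2),\qquad \sigma_{jg}^2=1+|w_j|^2+b_{jg}'C_jb_{jg}.$$
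Put
$$u_j=\frac{\bar m_j}{\sigma_{jG}},\qquad t_{jg}=\frac{\sigma_{jG}^2}{\sigma_{jg}^2}-1,\qquad \zeta_j=\frac{x_j^*-b_{jG}'\bar m_j}{\sigma_{jG}}.$$
Under $P_G$, each $\zeta_j$ is standard normal given the reduced past and $X_j^*$. Moreover,
$$\ln\frac{dP_g}{dP_G}=\frac12\sum_j\Big\{\ln(1+t_{jg})+\zeta_j^2-(1+t_{jg})(\zeta_j-z_g'u_j)^2\Big\}. \tag{13}$$

**(f) Two limits.** We claim that, under $P_G$,
$$\sum_jt_{jg}^2\xrightarrow{p}0,\qquad \sum_ju_ju_j'\xrightarrow{p}J_\infty. \tag{14}$$

Work on the event that $\|M\|\le C$ and the conclusions of Lemma 1 hold. This event has probability tending to one and does not involve $x$, which is standard normal.

Let $X_c$ be the centered data matrix of the first $j-1$ variables over $\mathcal I_i$. Restricting $x$ and $\bar x_i$ to these variables, we have
$$w_j=\mathbf 1/n_i+X_c(X_c'X_c)^{-1}(x-\bar x_i).$$
The matrix $X_c'X_c$ is the within-class scatter matrix plus a positive semidefinite matrix of rank at most $d$. Lemma 1 therefore gives $\|Z'X_c(X_c'X_c)^{-1}\|\le C$, so $b_{jg}$ has bounded fourth moments. By (10), $\|\Xi(j)\|\le C/N$. Hence
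$$|t_{jg}|\le C(|b_{jg}|^2+|b_{jG}|^2)/N,$$
which proves the first limit in (14).

The same formula for $w_j$ gives $|w_j|^2=\operatorname{tr}(X_c'X_c)^{-1}+O_p(N^{-1/2})$. By Lemma 1 and (11),
$$\sigma_{jG}^2=\frac{\bar n_i}{\bar n_i-j}+o_p(1). \tag{15}$$

In a large block, apply the proof of Lemma 2, conditionally on $M$, to the $m=j-1-q_{i-1}$ variables of the block that precede $j$. Block inversion in (10) gives $\Xi(j)=\Xi_i+Y'S^{-1}Y$. By (4),
$$(n_i-G-j)\,Y'S^{-1}Y=\sum_{q_{i-1}<l<j}m_lm_l'+m\Xi_i+O_p(N^{-1/2}).$$
The sum on the right is $H(j-1)+O_p(\ell^{-1/2})$. With (11), this yields
$$N\|\Xi(j)-\bar\Xi(j)\|=o_p(1). \tag{16}$$
In (15) and (16), the probability of any fixed deviation tends to zero uniformly in $j$.

Consider the large blocks. The variable $\sigma_{jG}\ge1$ is determined by the reduced past. By (12), replacing each $u_ju_j'$ by its conditional mean changes the sum by a martingale with variance at most $C\sum_j\|\Lambda_j\|^2\le C/\ell$. That conditional mean is
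$$\Lambda_j\{\Lambda_j+\Xi(j)\}^{-1}\Lambda_j/\sigma_{jG}^2\ \preceq\ \Lambda_j .$$
By (15) and (16), it differs from the $j$th summand of (7) by $o(\|\Lambda_j\|)$ in $L^1$, uniformly in $j$. Since $\sum_j\|\Lambda_j\|\le C$, the large blocks contribute their part of $\bar J$, up to $o_p(1)$.

By (15), the small blocks contribute $\sum_{i\text{ small}}(1-q_i/\bar n_i)H_i+o_p(1)$. For $H\succeq0$ and $E\succ0$,
$$0\preceq H-H(H+E)^{-1}H\preceq E .$$
Taking $E=p_i\bar\Xi_i$ shows that this contribution differs from their part of $\bar J$ by $O(k\ell/N)+o_p(1)$. This proves (14).

**(g) The limiting Bayes error.** By (14), the martingales $\sum_jt_{jg}(1-\zeta_j^2)$ and $\sum_jt_{jg}u_j\zeta_j$ have predictable variations tending to zero in probability. Hence (13) becomes
$$\ln\frac{dP_g}{dP_G}=z_g'\sum_ju_j\zeta_j-\tfrac12z_g'J_\infty z_g+o_p(1).$$

Fix $a\in\mathbb R^d$, and stop just before $\sum_j|u_j|^2$ exceeds $\operatorname{tr}J_\infty+1$. Then
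$$\exp\Big\{\mathrm i\,a'\sum_ju_j\zeta_j+\tfrac12\sum_j(a'u_j)^2\Big\}$$
is a bounded martingale with mean one. Together with (14), this shows that $\sum_ju_j\zeta_j$ converges in law to $N_d(0,J_\infty)$.

The likelihood ratios are nonnegative, have mean one, and converge jointly in law to variables with mean one. They are therefore uniformly integrable. The Bayes error consequently satisfies
$$1-\mathbb E_G\max_g\pi_g\frac{dP_g}{dP_G}\longrightarrow R(J_\infty).$$
This proves the lower bound. The last assertion of the theorem follows because $\mathcal M^*=\mathcal M^0$ in that case. ∎

## Appendix C. Proof of Theorem 4.1

Use canonical coordinates. Hoeffding's inequality shows that (A1) holds with probability tending to one and that $\max_i|n_i-\bar n_i|=o_p(N)$.

Fix $i$ and write $q=q_{i-1}$. Condition on $\mathcal I_i$, with $n=n_i$ within $\kappa N$ of $\bar n_i$. The retained records are then i.i.d., and their law has density at most $1/(2\kappa)$ with respect to the law before selection. In this appendix, $O_*$ refers to moments under this conditioning.

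For retained record $t$, let $z_{(t)}$ be its code, and let $f_t$ consist of a one followed by its first $q$ variables. Let $F$ have rows $f_t'$, and put $Q=I-F(F'F)^{-1}F'$.

**(a) Moment bounds.** The joint density ratio of the retained sample is at most $C^N$. The tail bounds in the proof of Lemma 1, and the Gaussian tail of the norm of the noise matrix, absorb this factor after a change of constants. Therefore
$$(F'F)^{-1}=O_*(1/N),\qquad \operatorname{tr}(W_i^-)^{-1}=\frac q{n-q}+O_*(N^{-1/2}).$$
The same bounds hold with one or two records removed. The first bound also implies $\mathbb Ef_tf_t'\succeq cI$.

For a single record the density ratio is bounded, so Gaussian moment bounds for linear and quadratic forms remain valid. Since $Q_{tt}^{-1}=1+f_t'(F'F-f_tf_t')^{-1}f_t$, it follows that
$$Q_{tt}=1-q/n+O_*(N^{-1/2}).$$

**(b) The residual sum of squares.** Let $e_t$ be the residual in the population least squares regression of $z_{(t)}$ on $f_t$. Then $e_t=O_*(1)$ and $\mathbb Ee_tf_t'=0$. By the Woodbury identity,
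$$\rho:=\mathbb Ee_te_t'=(\tilde C_i^{-1}+\tilde M_i'\tilde\Sigma_i^{-1}\tilde M_i)^{-1}.$$

Let $\gamma_t$ be the sample regression coefficient of the $e$'s on the $f$'s with record $t$ removed. Let $\gamma_{ts}$ be the same coefficient with records $t$ and $s$ removed. Part (a) and the rank-one update formula give
$$\gamma_t=O_*(1),\qquad \gamma_t-\gamma_{ts}=O_*(N^{-1/2}).$$
By (10) and the leave-one-out residual formula,
$$\Xi_i^{-1}=Z'QZ=\sum_tQ_{tt}\,e_t(e_t'-f_t'\gamma_t).$$

Each term $e_tf_t'\gamma_t$ has mean zero given the other records. For $s\ne t$, the covariance between entries of terms $t$ and $s$ is therefore unchanged when $\gamma_t$ and $\gamma_s$ are replaced by $\gamma_t-\gamma_{ts}$ and $\gamma_s-\gamma_{ts}$. This covariance is thus $O(1/N)$, so $\sum_te_tf_t'\gamma_t$ has $L^2$ norm $O(\sqrt N)$. Consequently,
$$\mathbb E\|\Xi_i^{-1}-(n-q)\rho\|^2\le CN .$$

**(c) Uniformity over blocks.** For any fixed $\delta>0$, Chebyshev's inequality shows that the probability that some block has a deviation above $\delta N$ is at most $Ck/(\delta^2N)+o(1)$, which tends to zero. By Lemma 1, $I\preceq N\Xi_i\preceq CI$ for all $i$ with probability tending to one. Inverting gives $\max_iN\|\Xi_i-\bar\Xi_i\|=o_p(1)$. ∎

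## Appendix D. Proof of Theorem 4.2

Fix $\tau\in(0,1)$. Take $\Sigma=I$, $k=2$, $p_2=1$ and $p=\lfloor(1-\tau)N/2\rfloor$. Each class has $N/2$ records, of which a randomly chosen half are complete. For fixed $H_1,H_2>0$,
$$\tau_1\to\frac{1+\tau}2,\qquad \tau_2\to\tau,\qquad V_1=\frac{H_1+2(1-\tau)}{\tau_1}+o(1),\qquad V_2=\frac{H_2}\tau+o_p(1).$$

**(a) The plug-in rule.** Use the notation $P,S,Y$ of Lemma 2 for the second block. By [1, Theorem 3.1], the MLE of $\Sigma_1$ is $W_1/n_1$. The MLEs of the regression coefficient, residual variance and adjusted mean difference of the last variable are $P$, $S/n_2$ and $Y$. The plug-in discriminant direction is therefore
$$\beta=\begin{pmatrix}n_1W_1^{-1}\hat M_1\\0\end{pmatrix}+\begin{pmatrix}-P'\\1\end{pmatrix}n_2S^{-1}Y=\frac{B_1}{\tau_1}+\frac{B_2}{\tau_2}+o_p(1).$$
The last equality holds in norm, by (2).

Any rule that thresholds $\beta'x$ has error at least $\Phi(-|\beta'M|/(2|\beta|))$. Lemma 2 gives
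$$\frac{(\beta'M)^2}{|\beta|^2}=\frac{(H_1/\tau_1+H_2/\tau_2)^2}{V_1/\tau_1^2+V_2/\tau_2^2}+o_p(1).$$

Choose $H_1=\tau^{-3/2}$ and $H_2=\tau^{-1/2}$. In the limit, the numerator is at most $9\tau^{-3}$ and the denominator is at least $\tau^{-7/2}$. The expected error is thus at least $\Phi(-\frac32\tau^{1/4})-o(1)$.

**(b) The other rules.** With one block and two balanced, equally likely classes, WILD equals Fisher's rule whenever $\hat H_1>0$. Theorem 3.1 therefore applies to both deletion methods. Their limiting errors are $\Phi(-\sqrt{J_{\rm rec}}/2)$ and $\Phi(-\sqrt{J_{\rm var}}/2)$, where
$$J_{\rm rec}=\frac{\tau(H_1+H_2)^2}{H_1+H_2+4(1-\tau)},\qquad J_{\rm var}=\frac{1+\tau}2\cdot\frac{H_1^2}{H_1+2(1-\tau)} .$$
For WILD on all the data, $J\xrightarrow{p}J_{\rm var}+\tau H_2$.

With the above choice of $H_1$ and $H_2$, we have $J_{\rm rec}\ge\tau^{-1/2}/5$ and $J_{\rm var}\ge\tau^{-3/2}/6$. As $\tau\to0$, these three limiting errors tend to zero, while the bound in (a) tends to $1/2$. A sufficiently small fixed $\tau$ proves the theorem. ∎
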